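\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\ba{\mathbf{a}}
\def\bd{\mathbf{d}}
\def\be{\mathbf{e}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\bF{\mathbf{F}}
\def\bI{\mathbf{I}}
\def\bS{\mathbf{S}}
\def\bphi{\boldsymbol{\phi}}
\def\bbR{\mathbb{R}}
\def\bbQ{\mathbb{Q}}
\def\eps{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Compressive Search in a Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the search for the positive entry of a 1-sparse vector in $\bbR^n$ from $m$ adaptive linear measurements in standard Gaussian noise. The measurement vectors have norm at most one and must lie in an $N$-dimensional subspace fixed in advance. Compressive binary search uses $N=n-1$. For a fixed worst-case error probability $\delta$, and for $m$ and $N$ growing faster than $\log n$, we show that the smallest magnitude that can be located with the best subspace satisfies
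\[
\mu^2\sim\frac nm\cdot\frac{2\log(1/\delta)}{1-\delta^{N/(2\log^2 n)}}.
\]
In this regime, order $\log^2 n$ dimensions are therefore necessary and sufficient for the adaptive rate $\sqrt{n/m}$. The lower bound needs no assumption on $m$ or $N$. The matching method is built from M\"obius maps of the unit disk.
\end{abstract}

\section{Introduction}
\label{sec:intro}

How much freedom does a sensor need in order to profit from feedback? Let $\bx\in\bbR^n$ have exactly one nonzero entry, which is positive. We wish to locate it from
\begin{equation}\label{measure}
y_i=\langle\ba_i,\bx\rangle+z_i,\quad i=1,\dots,m,
\end{equation}
where $\|\ba_i\|\le1$, the $z_i$ are independent standard normal variables, and $\ba_i$ may depend on the earlier observations. Write $\mu$ for the magnitude of the entry.

Without feedback, $\mu^2$ must be of order $(n/m)\log n$~\cite{CD}. The compressive binary search of Davenport and Arias-Castro~\cite{DA} lowers this to $(n/m)\log\log n$. Malloy and Nowak~\cite{MN} lowered it further to $n/m$, which is optimal up to a constant~\cite{DA,ACD}.

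These gains use a resource that the bounds do not count. A nonadaptive sensor can work by repeating $O(\log n)$ fixed vectors, whereas binary search must be ready to produce any of $n-1$ orthogonal Haar wavelets. A device with $N$ linear controls, such as an array behind a fixed $N$-port network, can only produce vectors in an $N$-dimensional subspace. We therefore require
\begin{equation}\label{subspace}
\ba_1,\dots,\ba_m\in\mathcal V,\qquad\dim\mathcal V\le N.
\end{equation}
The subspace $\mathcal V$ is nonrandom and may be designed freely before the search starts. The error probability must be at most $\delta$ for every location of the entry.

We determine the asymptotic cost of \eqref{subspace} exactly. Throughout, $\delta\in(0,1)$ is fixed, logarithms are natural, and
\[
L=\log n,\qquad\ell=\log(1/\delta),\qquad\gamma=\mu^2m/n.
\]
If $n\to\infty$ with $m/L\to\infty$ and $N/L\to\infty$, we show that the smallest feasible $\gamma$ is $(1+o(1))\,\Gamma(N/L^2)$, where
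\begin{equation}\label{law}
\Gamma(c)=\frac{2\ell}{1-\delta^{c/2}}.
\end{equation}
Note that $\Gamma(c)\sim4/c$ as $c\to0$, and $\Gamma(c)\to2\ell$ as $c\to\infty$. Thus, when $L\ll N\ll L^2$, there is a sharp threshold at
\begin{equation}\label{small}
\mu=2\log n\,\sqrt{\frac{n}{mN}},
\end{equation}
whatever the value of $\delta$. When $N\gg L^2$, a well-chosen subspace is asymptotically as good as all of $\bbR^n$.

The form of \eqref{law} has a simple interpretation. Ruling out a fraction $\omega$ of the coordinates uses $2\ell\omega$ of the budget $\gamma$. If the entry is noticed only then, it has to be identified with the remaining $\gamma-2\ell\omega$, and this requires a share of the dimensions inversely proportional to what remains. Adding up the shares gives \eqref{law}, since for $\gamma>2\ell$,
\begin{equation}\label{integral}
\int_0^1\frac{4\,d\omega}{\gamma-2\ell\omega}\le c
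\quad\Longleftrightarrow\quad\gamma\ge\Gamma(c).
\end{equation}
The same equivalence holds with strict inequalities.

In Section~\ref{sec:upper} we construct a subspace and a method, which we call \emph{conformal search}, attaining \eqref{law}. In Section~\ref{sec:lower} we show that no subspace and no method can do better. Section~\ref{sec:discussion} covers related work and what remains open.

\section{Conformal Search}
\label{sec:upper}

\subsection{The algorithm}

The method has three layers, which we describe from the inside out. We pad $\bx$ with zeros whenever convenient. This is harmless, because deleting coordinates from the measurement vectors increases neither their norms nor the dimension of their span.

\subsubsection{Search in the disk}
The first layer identifies one of $K$ symbols. Let $\iota=\sqrt{-1}$. We regard the square-summable complex sequences as a real Hilbert space, with $\langle\bphi,\bv\rangle=\Re\sum_r\bar\phi_rv_r$. For $p,w$ in the open unit disk, define
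\begin{gather*}
f_w(p)=\frac{p-w}{1-\bar wp},\qquad
\bv(p)=\big(p^r/\sqrt r\big)_{r\ge1},\\
\bphi_w=\big((1-|w|^2)\sqrt r\,w^{r-1}\big)_{r\ge1}.
\end{gather*}
Summing the series gives $\|\bphi_w\|=1$ and
\begin{equation}\label{probe}
\langle\bphi_w,\bv(p)\rangle+\iota\langle\iota\bphi_w,\bv(p)\rangle=f_w(p)+w.
\end{equation}
So two unit measurements reveal a noisy copy of $f_w(p)$, however strongly $f_w$ magnifies the neighborhood of $w$. Also $\langle\bv(w),\bv(p)\rangle=-\log|1-\bar wp|$, so that
\begin{align}
D(w,p)&:=\|\bv(w)-\bv(p)\|^2\notag\\
&=\log\frac{|1-\bar wp|^2}{(1-|w|^2)(1-|p|^2)}\notag\\
&=-\log\big(1-|f_w(p)|^2\big).\label{dist}
\end{align}
Since $|f_w(p)|$ is the pseudohyperbolic distance, $D$ is invariant under M\"obius automorphisms of the disk.

Fix $\lambda\in(0,1/8]$ and an integer $K\ge4$. For $k=1,\dots,K$, put
\begin{gather*}
p_k=\sqrt{1-K^{-1-\lambda}}\;e^{2\pi\iota k/K},\\
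\bv_k=\bv(p_k)-\frac1K\sum_{l=1}^K\bv(p_l).
\end{gather*}
Let $D_0=\|\bv(p_k)\|^2=(1+\lambda)\log K$. The $\bv_k$ have equal norms by rotational symmetry, so $\|\bv_k\|^2\le D_0$.

Suppose the signal is $\beta\theta\bv_k$, where $\theta>0$ is known, while $k$ and $\beta\approx1$ are unknown. Start at $w=0$. In each round, measure with $\bphi_w$ and $\iota\bphi_w$. By \eqref{probe} this yields
\[
Y=\beta\theta\big(f_w(p_k)-\nu_w\big)+Z,\quad
\nu_w=\frac1K\sum_lf_w(p_l),
\]
where $Z$ has independent standard normal real and imaginary parts. Compute
\[
u=\frac\theta2\,(Y+\theta\nu_w),
\]
reset $u$ to $0$ if $|u|>1/2$, and replace $w$ by $f_w^{-1}(u)$. After
\begin{equation}\label{rounds}
T_0=\left\lceil\frac{2D_0}{(1-3\lambda)\theta^2}\right\rceil
\end{equation}
rounds, output an index $l$ minimizing $D(w,p_l)$.

Projecting the measurement vectors onto the span of the $\bv_k$ leaves the observations unchanged and does not increase norms. We may therefore regard the $\bv_k$ and the measurement vectors as elements of $\bbR^K$. We choose coordinates in which $\Sigma=K^{-1}\sum_k\bv_k\bv_k^T$ is diagonal. Its trace is at most $D_0$.

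\subsubsection{Search in a block}
The second layer searches $n'$ coordinates using $N'$ dimensions. Set
\begin{gather*}
M=\left\lceil\frac{L}{(1-3\lambda)\log K}\right\rceil,\qquad
G=\left\lfloor\frac{N'}{K(M+1)}\right\rfloor,\\
n_0=\left\lceil\frac{n'}{GK}\right\rceil,\qquad
\alpha^2=\frac1{(1+2\lambda)n_0D_0}.
\end{gather*}
For a word $\sigma\in\{1,\dots,K\}^M$, let $\bv_\sigma=(\bv_{\sigma_1},\dots,\bv_{\sigma_M})\in\bbR^{KM}$. Let $\bS$ be the permutation matrix that cyclically shifts the coordinates within each of the $M$ copies of $\bbR^K$. Given a code $\mathcal C$ of $n_0$ words, let $\bF$ be the $KM\times Kn_0$ matrix with columns $\alpha\bS^s\bv_\sigma$, for $1\le s\le K$ and $\sigma\in\mathcal C$. We will show that $\mathcal C$ can be chosen so that its minimum Hamming distance and the operator norm of $\bF$ satisfy
\begin{equation}\label{code}
d_{\min}(\mathcal C)>2\lambda M,\qquad\|\bF\|\le1.
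\end{equation}

Label the coordinates by triples $(g,s,\sigma)$, with $1\le g\le G$. Those sharing $g$ form a \emph{group}, and those sharing $(g,s)$ form a \emph{cell}. The subspace is spanned by the cell indicators and by one copy of the rows of $\bF$ on each group. It contains the constant vectors, and its dimension is at most $GK(M+1)\le N'$.

Suppose the entry has unknown magnitude $\mu'\ge\mu$. The search has three steps.
\begin{enumerate}
\item[(i)] Find the cell $(g,s)$ by applying the binary search of~\cite{MN}, with error probability $\lambda$, to the vector of inner products of $\bx$ with the normalized cell indicators.
\item[(ii)] Measure with the normalized indicator of that cell $\lceil16n_0/(\lambda^3\mu^2)\rceil$ times. Let $\widehat\mu$ be the larger of $\mu$ and $\sqrt{n_0}$ times the average.
\item[(iii)] For each $r=1,\dots,M$, estimate $\sigma_r$ by the disk search with $\theta=\alpha\mu$. When it calls for $\bphi\in\bbR^K$, measure on group $g$ with
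\begin{equation}\label{lift}
\ba=(\mu/\widehat\mu)\,\bF^T\bS^s(\be_r\otimes\bphi).
\end{equation}
Output $(g,s,\widehat\sigma)$, where $\widehat\sigma\in\mathcal C$ is nearest to the estimated word.
\end{enumerate}

\subsubsection{The sweep}
The outer layer splits the coordinates into $B$ blocks of size $n'=\lceil n/B\rceil$. Block $b$ receives its own subspace as above, with $N'=N_b$, and $\mathcal V$ is the sum of these subspaces. Later blocks will receive more dimensions.

Let $\kappa=\mu/\sqrt{n'}$ and fix $\ell'>\ell$. Visit the blocks in order. On each one, measure repeatedly with its normalized indicator and track the sum
\[
X_t=\sum_{i=1}^t(\kappa y_i-\kappa^2/2)
\]
over the observations from that block. If $X_t\le-\ell'$, move to the next block. If $X_t\ge2\log B$, accept the block and run the block search on it. If the blocks or the measurements run out, output an arbitrary index.

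\subsection{Performance analysis}

\begin{thm}\label{thm:upper}
Fix $\delta,\eps_0\in(0,1)$, and let $n\to\infty$ with $m/L\to\infty$ and $N/L\to\infty$. Suppose that
\[
\mu^2\ge(1+\eps_0)\,\frac nm\,\Gamma(N/L^2).
\]
For $n$ large, there are a subspace of dimension at most $N$ and a search in it with at most $m$ measurements whose error probability is at most $\delta$, for every location and every magnitude $\mu'\ge\mu$.
\end{thm}

We analyze the three layers in turn.

\begin{lem}\label{lem:disk}
If $|\beta-1|\le\lambda/4$ and $\theta$ is small enough in terms of $\lambda$, then for every $k$ the disk search errs with probability at most $5K^{-\lambda^2/2}$.
\end{lem}

\begin{proof}
Let $D_t$ be the value of $D(w,p_k)$ after $t$ rounds, which at $t=0$ is indeed $D_0$. Condition on these rounds and put $\zeta=f_w(p_k)$, so that $|\zeta|^2=1-e^{-D_t}$. By invariance and \eqref{dist}, the increment $\Delta=D_{t+1}-D_t$ is
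\[
\Delta=D(u,\zeta)-D(0,\zeta)=\log\frac{|1-\bar u\zeta|^2}{1-|u|^2}.
\]
Hence, uniformly over $|u|\le1/2$ and $|\zeta|\le1$,
\begin{align*}
e^{\lambda\Delta}={}&1-2\lambda\Re(\bar u\zeta)+\lambda|u|^2(1+|\zeta|^2)\\
&-2\lambda(1-\lambda)\big(\Re(\bar u\zeta)\big)^2+O(|u|^3).
\end{align*}
Before the reset,
\[
u=\frac{\theta^2}2(\zeta+\chi)+\frac\theta2Z,\qquad\chi=(\beta-1)(\zeta-\nu_w),
\]
and $|\chi|\le\lambda/2$. The reset has probability exponentially small in $\theta^{-2}$. Thus $\E|u|^3=O(\theta^3)$ and, up to errors $O(\theta^3)$,
\begin{gather*}
\E\Re(\bar u\zeta)=\frac{\theta^2}2\big(|\zeta|^2+\Re(\bar\chi\zeta)\big),\\
\E|u|^2=\frac{\theta^2}2,\qquad
\E\big(\Re(\bar u\zeta)\big)^2=\frac{\theta^2|\zeta|^2}4.
\end{gather*}
Substituting, we find for small $\theta$ that
\begin{align*}
\E e^{\lambda\Delta}
&\le1+\frac{\lambda\theta^2}2\big(1-(2-\lambda)|\zeta|^2+\lambda\big)+O(\theta^3)\\
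&\le1+\frac{\lambda\theta^2}2\big(-1+3\lambda+2e^{-D_t}\big).
\end{align*}
Multiply by $e^{\lambda D_t}$, use $e^{(\lambda-1)D_t}\le1$, and remove the conditioning:
\[
\E e^{\lambda D_{t+1}}\le\Big(1-\frac{\lambda(1-3\lambda)\theta^2}2\Big)\E e^{\lambda D_t}+\lambda\theta^2.
\]
Iterating and using \eqref{rounds} gives
\[
\E e^{\lambda D_{T_0}}\le1+\frac2{1-3\lambda}<5.
\]

For $l\ne k$ we have $|1-\bar p_kp_l|\ge\sin(2\pi/K)\ge1/K$, so $D(p_k,p_l)\ge2\lambda\log K$ by \eqref{dist}. As $\sqrt D$ is a metric, the output is correct whenever $D_{T_0}<(\lambda/2)\log K$. Markov's inequality finishes the proof.
\end{proof}

The disk search takes about $4\theta^{-2}\log K$ measurements of a signal whose squared norm is about $\theta^2\log K$. The product of these two numbers is the source of the constant in \eqref{small}.

\begin{lem}\label{lem:block}
For each $\eps\in(0,1)$ there are $\lambda$, $K$ and $C_\eps$ with the following property. Let $n\to\infty$ with $n'\le n$, $n=O(n')$, $N'/L\to\infty$, $N'=O(L^2)$ and $\mu^2N'/(n'L)\to0$. For $n$ large, a code satisfying \eqref{code} exists, and the block search uses at most
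\begin{equation}\label{cost}
\frac{n'}{\mu^2}\Big((4+\eps)\frac{L^2}{N'}+C_\eps\Big)
\end{equation}
measurements. It errs with probability at most $\eps$ for every location in the block and every $\mu'\ge\mu$.
\end{lem}

\begin{proof}
We take $\lambda$ small in terms of $\eps$, and then $K$ so large that $5K^{-\lambda^2/2}\le\lambda/2$. In particular $K^\lambda\ge2$. The hypotheses give $G\to\infty$, $G=O(L)$ and
\[
n_0\sim n'M/N',\qquad n_0=o(n),\qquad n/L=O(n_0).
\]

\emph{The code.} Draw $n_1=\lceil(1+\lambda)n_0\rceil$ independent uniform words. Two of them are within distance $2\lambda M$ with probability at most
\[
2^MK^{-(1-2\lambda)M}\le K^{-(1-3\lambda)M}\le1/n.
\]
The expected fraction of words having such a neighbor is therefore at most $n_1/n\to0$.

Since the $\bv_k$ sum to zero, $\E\,\bv_\sigma\bv_\sigma^T=\bI_M\otimes\Sigma$. The empirical mean of these matrices has mean squared Frobenius error at most $(MD_0)^2/n_1\to0$. Choose an outcome in which both this error and the fraction above are $o(1)$, and keep $n_0$ words that have no close neighbor. Discarding words only decreases the sum in the semidefinite order, so
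\[
\sum_{\sigma\in\mathcal C}\bv_\sigma\bv_\sigma^T\preceq n_1\big(\bI_M\otimes\Sigma+o(1)\bI\big).
\]
The $K$ cyclic shifts of the diagonal matrix $\Sigma$ sum to $(\operatorname{tr}\Sigma)\bI$. Hence, for $n$ large,
\[
\bF\bF^T\preceq\alpha^2n_1(D_0+o(1))\bI\preceq\bI,
\]
which proves \eqref{code}.

\emph{Steps (i) and (ii).} We use Theorem~1 of~\cite{MN}. It states that, for $d$ a power of two and $m_1\ge2\log_2d$, binary search with $m_1$ unit measurements locates the positive entry of a 1-sparse vector in $\bbR^d$ with error probability at most $\lambda$, provided the squared magnitude is at least $16(d/m_1)\log(1+1/(2\lambda))$. Here $d\le2GK$ and the squared magnitude is at least $\mu^2/n_0$. So the first two steps use at most $C_\eps n'/\mu^2+O(\log L)$ measurements.

Given the correct cell, Chebyshev's inequality shows that $|\widehat\mu-\mu'|\le\lambda\mu/4$ with probability at least $1-\lambda$. In that case $\beta=\mu'/\widehat\mu$ satisfies $|\beta-1|\le\lambda/4$.

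\emph{Step (iii).} Condition on a successful outcome of the first two steps. The vector \eqref{lift} lies in the subspace, has norm at most one, and satisfies
\[
\langle\ba,\bx\rangle=\beta\theta\langle\bphi,\bv_{\sigma_r}\rangle.
\]
Since $\theta^2=O(\mu^2N'/(n'L))\to0$, Lemma~\ref{lem:disk} applies. The $M$ disk searches err independently, each with probability at most $\lambda/2$. With probability tending to one, at most $\lambda M$ of them err, and then $\widehat\sigma=\sigma$. The total error probability is at most $2\lambda+o(1)$.

Finally, $MD_0\sim L(1+\lambda)/(1-3\lambda)$, so step (iii) uses
\begin{align*}
2MT_0&\sim\frac{4(1+2\lambda)}{1-3\lambda}\cdot\frac{MD_0^2n_0}{\mu^2}\\
&\sim\frac{4(1+2\lambda)(1+\lambda)^2}{(1-3\lambda)^3}\cdot\frac{n'L^2}{\mu^2N'}
\end{align*}
measurements. This grows faster than $L$ and absorbs the $O(\log L)$ term. Taking $\lambda$ small gives \eqref{cost}.
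\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\gamma=(1+\eps_0)\Gamma(N/L^2)$ and, arguing along subsequences, that $N/L^2\to c\in[0,\infty]$.

If $c=0$, then $\gamma\sim4(1+\eps_0)L^2/N\to\infty$ and $\mu^2N/(nL)=O(L/m)\to0$. We apply Lemma~\ref{lem:block} with $n'=n$, $N'=N$ and $\eps=\min(\delta,\eps_0)$. The bound \eqref{cost} is eventually below $m$, and no sweep is needed.

If $c=\infty$, we replace $N$ by $\lfloor c'L^2\rfloor$, with $c'$ so large that $\Gamma(c')<2\ell(1+\eps_0)$. Decreasing $\mu$ if necessary, we are left with the case where $0<c<\infty$ and $\gamma>\Gamma(c)$ is constant.

By \eqref{integral}, we can choose $\ell'>\ell$ and then $\eps>0$ such that $\gamma>2\ell'+4\eps$, $e^{-\ell'}+2\eps<\delta$, and
\begin{equation}\label{room}
\int_0^1\frac{(4+\eps)\,d\omega}{\gamma-4\eps-2\ell'\omega}<c.
\end{equation}
Let $B$ be a large constant, and set
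\[
\tau_b=\gamma-4\eps-2\ell'\,\frac{b-1}B,\qquad
N_b=\left\lceil\frac{(4+\eps)L^2}{B\tau_b}\right\rceil.
\]
The integrand in \eqref{room} is increasing, so $\sum_bN_b\le N$ for $n$ large.

Call $B/\kappa^2$ measurements one \emph{unit}. The budget $m$ is $\gamma-o(1)$ units. Since $\mu^2N_b/(n'L)=O(L/m)$, Lemma~\ref{lem:block} applies to each block, and the search in block $b$ takes at most $\tau_b+C_\eps/B$ units. Note also that $\kappa^2=O(1/m)\to0$.

Suppose the entry is in block $b$. We bound the probabilities of four events.
\begin{enumerate}
\item[(a)] \emph{Block $b$ is rejected.} On this block $e^{-X_t}$ is a supermartingale, because $\mu'\ge\mu$. By the maximal inequality, the probability is at most $e^{-\ell'}$.
\item[(b)] \emph{An earlier block is accepted.} On an empty block $e^{X_t}$ is a martingale, so the probability is at most $B\cdot B^{-2}$.
\item[(c)] \emph{Testing block $b$ takes more than $\eps$ units.} This requires $X_t<2\log B$ at $t=\lfloor\eps B/\kappa^2\rfloor$. The unstopped sum has mean at least $\kappa^2t/2$ and variance $\kappa^2t\to\eps B$. For large $B$, the probability is $O(1/(\eps B))$ by Chebyshev's inequality.
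\item[(d)] \emph{The earlier tests take more than $2\ell'(b-1)/B+\eps$ units.} On an empty block, $X_t$ is a Brownian motion with drift $-1/2$, sampled at multiples of $\kappa^2$. So $\kappa^2$ times its first passage time below $-\ell'$ converges in law to the Brownian passage time, which has mean $2\ell'$ and variance $8\ell'$. These times are independent across blocks and bound the lengths of the tests. By Chebyshev's inequality, the probability has limit superior at most $8\ell'/(\eps^2B)$.
\end{enumerate}
Fix $B$ so large that $C_\eps/B\le\eps$ and that (b)--(d) eventually have total probability at most $\eps$. Outside the four events, the block search runs on the correct block and ends within
\[
2\ell'(b-1)/B+2\eps+\tau_b+\eps=\gamma-\eps
\]
units, which is within the budget. The error probability is thus at most $e^{-\ell'}+2\eps<\delta$.
\end{proof}

\section{Lower Bound: Early or Late?}
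\label{sec:lower}

Now consider any subspace $\mathcal V$ of dimension at most $N$, and any search in it, with output $\widehat\jmath$. The search may know $\mu$. It may also be randomized, in which case its random seed is included among the data. Let $\P_j$ be the law of the data when $\bx=\mu\be_j$, and $\P_0$ the law when $\bx=0$. Let $\Lambda_j(t)$ be the likelihood ratio of $\P_j$ to $\P_0$ after $t$ measurements.

With $\Pi$ the orthogonal projection onto $\mathcal V$, put $h_j=\|\Pi\be_j\|^2$. Then
\begin{equation}\label{trace}
\sum_{j=1}^nh_j=\dim\mathcal V\le N.
\end{equation}
We will show that a coordinate with small $h_j$ takes long to identify, so it must be noticed early, and that only a limited number of coordinates can be noticed early.

\begin{lem}\label{lem:lms}
Fix $\eps\in(0,1)$. Let $n\to\infty$, let $0\le t\le m$, and suppose that $T=m-t$ satisfies $T=0$ or $T/L\to\infty$. There is a law $\bbQ_t$ for the data, not depending on $j$, such that
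\[
\P_j\Big(\frac{d\P_j}{d\bbQ_t}>n^{1-\eps/4}\Lambda_j(t)\Big)\to0
\]
uniformly over all $j$ with $\mu^2h_jT\le4(1-\eps)L^2$.
\end{lem}

\begin{proof}
If $T=0$, take $\bbQ_t=\P_0$. Otherwise let $\eta=2L/T\to0$, set $\widehat\bx_{t+1}=0$, and for $i>t$ define
\[
\widehat\bx_{i+1}=\widehat\bx_i+\eta\big(y_i-\langle\ba_i,\widehat\bx_i\rangle\big)\ba_i.
\]
Under $\bbQ_t$ the search chooses $\ba_i$ by its usual rule. Given the past, $y_i$ is $\mathcal N(0,1)$ for $i\le t$ and $\mathcal N(\langle\ba_i,\widehat\bx_i\rangle,1)$ for $i>t$.

We work under $\P_j$. Put $\bd_i=\mu\Pi\be_j-\widehat\bx_i$ and $\xi_i=\langle\ba_i,\bd_i\rangle$. Since $\ba_i\in\mathcal V$, we have $y_i-\langle\ba_i,\widehat\bx_i\rangle=\xi_i+z_i$. Writing $U=\sum_{i>t}\xi_i^2$ and $W=\sum_{i>t}\xi_iz_i$, we obtain
\begin{equation}\label{llr}
\log\frac{d\P_j}{d\bbQ_t}=\log\Lambda_j(t)+\frac U2+W.
\end{equation}
Next, $\bd_{i+1}=\bd_i-\eta(\xi_i+z_i)\ba_i$ and $\|\ba_i\|\le1$, so
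\[
\|\bd_{i+1}\|^2\le\|\bd_i\|^2-2\eta\xi_i(\xi_i+z_i)+\eta^2(\xi_i+z_i)^2.
\]
Summing over $i>t$ and dividing by $\eta$ gives
\begin{equation}\label{energy}
(2-\eta)U\le\frac{\mu^2h_j}\eta+\eta\sum_{i>t}z_i^2-2(1-\eta)W.
\end{equation}
The first term on the right is at most $2(1-\eps)L$. The second has mean $2L$ and variance $4\eta L$. The sum $W$ consists of square-integrable martingale differences, so $\E_jW=0$ and $\E_jW^2=\E_jU$. Taking expectations in \eqref{energy} shows that $\E_jU\le4L$ once $\eta\le1$.

By Chebyshev's inequality, with probability $1-O(L^{-1/2})$ both $|W|$ and $|\eta\sum_{i>t}z_i^2-2L|$ are at most $L^{3/4}$. On that event, \eqref{energy} yields
\[
U/2+W\le(1-\eps/2+o(1))L,
\]
and the claim follows from \eqref{llr}.
\end{proof}

\begin{thm}\label{thm:lower}
Fix $\delta,\eps_0\in(0,1)$, and let $n$ be large enough in terms of these two numbers. For all $m,N\ge1$, if a search satisfying \eqref{subspace} has $\P_j(\widehat\jmath\ne j)\le\delta$ for every $j$, then
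\[
\mu^2\ge(1-\eps_0)\,\frac nm\,\Gamma(N/L^2).
\]
\end{thm}

\begin{proof}
Suppose instead that there are such searches, along a sequence $n\to\infty$, with
\begin{equation}\label{contra}
\gamma<(1-\eps_0)\,\Gamma(N/L^2).
\end{equation}
Passing to a subsequence, let $\gamma\to\gamma_\infty$ and $N/L^2\to c$, both in $[0,\infty]$.

Fix $\eps\in(0,1)$ and an integer $R\ge1$. One measurement at magnitude $\mu$ can be simulated from $q$ repetitions at magnitude $\mu/\sqrt q$, by dividing their sum by $\sqrt q$. This leaves $\gamma$ and $\mathcal V$ unchanged. We may therefore assume that $R$ divides $m$ and that $m/L\to\infty$.

Let $r_j$ be the smallest $r\in\{0,\dots,R\}$ such that
\begin{equation}\label{deadline}
\mu^2h_jm(1-r/R)\le4(1-\eps)L^2,
\end{equation}
and call $t_j=r_jm/R$ the \emph{deadline} of $j$. The event that $j$ has not been noticed by its deadline is
\[
A_j=\{\Lambda_j(t_j)\le n^{\eps/8}\}.
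\]
Lemma~\ref{lem:lms} and a change of measure give, uniformly in $j$,
\[
\P_j(\widehat\jmath=j,\,A_j)\le o(1)+n^{1-\eps/8}\,\bbQ_{t_j}(\widehat\jmath=j).
\]
There are at most $R+1$ distinct deadlines, so $\sum_j\bbQ_{t_j}(\widehat\jmath=j)\le R+1$. The average over $j$ of the left side thus tends to zero. Consequently, there is a set $J$ of $n-o(n)$ indices on which, uniformly,
\[
\P_j(A_j)\le\delta+o(1).
\]
On the other hand, $\P_0(A_j)\ge1-n^{-\eps/8}$ by Markov's inequality.

On the first $t_j$ measurements, the Kullback--Leibler divergence $\mathrm{KL}(\P_0\|\P_j)$ equals $(\mu^2/2)\E_0\sum_{i\le t_j}a_{i,j}^2$ by the chain rule. These measurements determine $A_j$. With $H$ the binary entropy, data processing gives, for $j\in J$,
\begin{align}
\frac{\mu^2}2\E_0\sum_{i\le t_j}a_{i,j}^2
&\ge\P_0(A_j)\log\frac1{\P_j(A_j)}-H(\P_0(A_j))\notag\\
&\ge\ell_n,\label{kl}
\end{align}
where $\ell_n\to\ell$ does not depend on $j$.

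Relabel so that $J=\{1,\dots,|J|\}$ with nondecreasing deadlines. Sum \eqref{kl} over the first $j$ indices. Only measurements up to time $t_j$ appear, and each has norm at most one, so $j\ell_n\le\mu^2t_j/2$. Equivalently,
\begin{equation}\label{queue}
\gamma r_j/R\ge2\ell_nj/n,\qquad j\in J.
\end{equation}
Taking $j=|J|$ shows that $\gamma_\infty\ge2\ell$. Also $r_j\ge1$ on $J$, so \eqref{deadline} fails at $r=r_j-1$, that is,
\[
nh_j\,\gamma\Big(1+\frac1R-\frac{r_j}R\Big)>4(1-\eps)L^2.
\]
Together with \eqref{trace} and \eqref{queue}, this gives
\begin{equation}\label{riemann}
\frac N{L^2}\ge\frac1n\sum_{j=1}^{|J|}\frac{4(1-\eps)}{\gamma(1+1/R)-2\ell_nj/n},
\end{equation}
where every denominator is at least $\gamma/R$.

In \eqref{riemann}, let $n\to\infty$, and then $\eps\to0$ and $R\to\infty$. If $\gamma_\infty<\infty$, we obtain
\[
c\ge\int_0^1\frac{4\,d\omega}{\gamma_\infty-2\ell\omega}.
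\]
Hence $c>0$ and, by \eqref{integral}, $\gamma_\infty\ge\Gamma(c)$, where $\Gamma(\infty)=2\ell$. This contradicts \eqref{contra}.

If $\gamma_\infty=\infty$, we obtain $\liminf\gamma N/L^2\ge4$. But then \eqref{contra} forces $c=0$, so that $\Gamma(N/L^2)\sim4L^2/N$, and \eqref{contra} is again contradicted.
\end{proof}

\section{Discussion}
\label{sec:discussion}

To illustrate the two theorems, take $\delta=1/4$, $N\sim c\log^2n$ and $m/\log n\to\infty$. Relative to an unrestricted sensor, the required $\mu^2$ grows asymptotically by the factor $1/(1-2^{-c})$. This equals $2$ at $c=1$ and $16/15$ at $c=4$. Similarly, a guarantee of the form $\mu^2=C(n/m)\log\log n$, as in~\cite{DA}, corresponds to
\[
N\sim\frac{4\log^2n}{C\log\log n}
\]
dimensions, in place of the $n-1$ used there. Theorem~\ref{thm:lower} also applies to any sensor that selects from a fixed list of $N$ vectors. In particular, with $N=O(\log n)$, feedback cannot improve on the order of the nonadaptive rate.

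The closest work on restricted measurements is that of Davenport, Massimino, Needell and Woolf~\cite{DMNW}. They prove lower bounds on the estimation error when the $\ba_i$ are selected from the rows of a Fourier matrix or of an ensemble with a restricted isometry property. In their setting the ensemble is given, while here it is optimized subject to its dimension. To our knowledge, neither the scale $\log^2n$ nor the tradeoff \eqref{law} has appeared before.

The endpoint $2\log(1/\delta)$ is familiar from sequential testing, and our contribution is the dependence on $N$. Castro~\cite{C} proves lower bounds with this leading constant for unrestricted support recovery, over classes containing several sparsity levels. Castro and T\'anczos~\cite{CT} approach them with Wald's test, under an energy budget and with no limit on the number of measurements. Our sweep applies the same test to blocks. The summation of divergences leading to \eqref{queue} is the device of~\cite{DA,ACD,C}, applied here at every deadline.

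Several other ingredients are borrowed. Inequality \eqref{energy} is the standard energy estimate for the least-mean-squares algorithm~\cite{CLW,HSK}. The block search uses concatenated coding~\cite{F}, and following a coarse search by a coded one appears in~\cite{KSJ} for a different noise model. Repeatedly magnifying the current estimation error is the principle of the Schalkwijk--Kailath scheme~\cite{SK}. The identity $\|\bphi_w\|=1$ expresses the conformal invariance of the Dirichlet integral. Its use together with M\"obius recentering was suggested by the eigenvalue inequalities of Szeg\H{o}~\cite{S} and Weinstock~\cite{W}.

Our results are asymptotic. The alphabet size $K$ in the proof is very large, and we make no claim about performance at practical sizes. We have not matched Theorem~\ref{thm:lower} when $m$ or $N$ is only of order $\log n$, which includes the smallest budget $m=2\log_2n$ allowed in~\cite{DA}. We also leave open the exact tradeoff for an entry of unknown sign, for the error averaged over locations, and for vectors with several nonzero entries.

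\end{document}
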